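# How far the corrected Theorem 12 of SE-Sync can be improved for rotation averaging

Claude

*Autonomous unpublished manuscript*

The note [1] repairs the proof of Theorem 12 of [14] and goes on to prove

$$d_{\mathcal O}(\underline R,R^*)\le \frac{4\sqrt{dn}\,\|\Delta Q\|_2}{\lambda_{d+1}(\underline Q)}. \tag{1}$$

Its argument ignores the fact that, when only rotations are measured, $\Delta Q$ is supported on the edges of the measurement graph. In that setting we find, within a factor of 15, the smallest worst-case error that *any* estimator can have under a bound on $\|\Delta Q\|_2$. The answer, (5), holds for every connected weighted graph, every $d\ge2$ and every noise level, and it can be polynomially smaller than (1).

Convex programming attains this optimum up to an absolute constant, provided that $d\ge\log n$ or that the optimum is at most $c\sqrt{dn/\log n}$ (section 4). The least squares estimator $R^*$ can miss it by a factor of order $\sqrt n$ (section 5). We also improve (1) for $R^*$ itself, and show that the new bound is the best that the hypothesis of [1] allows on each graph, up to a factor $O(\sqrt{1+(\log n)/d})$ (section 6).

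## 1 Setting up the notation

Fix $d\ge2$ and a connected graph on $n\ge2$ vertices, with weights $\kappa_{ij}=\kappa_{ji}$ that are positive on edges and zero elsewhere. Let $L$ be its Laplacian and $\lambda=\lambda_2(L)$. We write $\|\cdot\|$ for the spectral norm and $\asymp$ for equality up to absolute constants.

The truth is $\underline R\in SO(d)^n$, and each edge carries a measurement $\tilde R_{ij}=\tilde R_{ji}^T\in SO(d)$. The estimator $R^*$ minimizes

$$\operatorname{cost}(R)=\operatorname{Tr}(\tilde QR^TR)=\sum_{i<j}\kappa_{ij}\|R_j-R_i\tilde R_{ij}\|_F^2.$$

Here $\lambda_{d+1}(\underline Q)=\lambda$, and $\Delta Q=\tilde Q-\underline Q$ has blocks $\kappa_{ij}(\underline R_i^T\underline R_j-\tilde R_{ij})$. For $\eta>0$ we set

$$\operatorname{err}(R)=\frac{d_{\mathcal O}(\underline R,R)}{\sqrt{dn}}=\min_{U\in O(d)}\frac{\|R-U\underline R\|_F}{\sqrt{dn}},\qquad M_d(\eta)=\inf_{\hat R}\ \sup_{\|\Delta Q\|\le\eta}\operatorname{err}(\hat R).$$

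The infimum is over all maps from measurements to $O(d)^n$, and the supremum is over truths and measurements.

For a family $X=(X_1,\dots,X_n)$ of $r\times q$ matrices with mean $\bar X$, put

$$\operatorname{sd}(X)^2=\frac1{qn}\sum_i\|X_i-\bar X\|_F^2=\frac1{2qn^2}\sum_{i,j}\|X_i-X_j\|_F^2.$$

When $q=d$, we write $X_i'=X_i\underline R_i^T$. Every $R\in O(d)^n$ satisfies

$$\operatorname{sd}(R')\le\operatorname{err}(R)\le\sqrt2\operatorname{sd}(R'). \tag{2}$$

The left inequality holds because the mean minimizes $\sum_i\|R_i'-U\|_F^2$ over all matrices $U$. The right one is the inequality repaired in [1]. It also follows by averaging over the choices $U=R_j'$, so it holds with $U\in SO(d)$ when $R\in SO(d)^n$.

Let $\partial X$ be the block matrix with blocks $\kappa_{ij}(X_j-X_i)$. Call $X$ *$\eta$-admissible* if $\|\partial X\|\le\eta$ and $\|X_i\|\le1$ for all $i$. We define

$$\begin{aligned}\omega_d(\eta)&=\max\{\operatorname{sd}(X): X\text{ is an $\eta$-admissible family of $d\times d$ matrices}\},\\ \rho(\eta)&=\max\{\operatorname{sd}(y): y\text{ is an $\eta$-admissible family of column vectors}\},\end{aligned}\tag{3}$$

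where the vectors may have any dimension. By scaling, $\omega_d(t\eta)\le t\,\omega_d(\eta)$ for $t\ge1$, and likewise for $\rho$. Both $\operatorname{sd}(y)^2$ and $(\partial y)^T\partial y$ are linear in the Gram matrix of $y$, so $\rho(\eta)^2$ is the value of a semidefinite program.

For an $\eta$-admissible family of any shape,

$$\operatorname{sd}(X)\le\rho(\eta)\le\eta/\lambda. \tag{4}$$

The first inequality follows by treating each column separately. The second follows from $(\partial y)\mathbb 1=-Ly$, with $L$ acting on each coordinate, which gives $\lambda\sqrt n\operatorname{sd}(y)\le\eta\sqrt n$.

We remark that $\partial X$ is the commutator of the adjacency matrix with $\operatorname{Diag}(X)$, so $\|\partial X\|$ is a Lipschitz seminorm in the sense of Connes [3]. The quantities (3) are its analogues of the spread constant of [2] and of the semidefinite relaxation discussed in [8].

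## 2 The optimal error on every graph

We prove that, for every $\eta>0$,

$$\boxed{\ \tfrac15\,\omega_d(\eta)\le M_d(\eta)\le2\sqrt2\,\omega_d(\eta).\ } \tag{5}$$

Comparing a minimax error with a modulus of continuity is the usual scheme of optimal recovery [7]. What matters here is that $\omega_d$ is a modulus over a convex set, although the unknowns are rotations.

For the lower bound, let $X$ attain $\omega_d(\eta)$, and write $\operatorname{skew}(B)=(B-B^T)/2$. If $O$ is Haar distributed on $O(d)$, then $\mathbb E\,O_{ab}O_{ce}=\delta_{ac}\delta_{be}/d$, so

$$\mathbb E\|\operatorname{skew}(OB)\|_F^2=\tfrac12\|B\|_F^2-\tfrac12\mathbb E\operatorname{Tr}(OBOB)=\tfrac12\left(1-\tfrac1d\right)\|B\|_F^2\ge\tfrac14\|B\|_F^2.$$

Hence, for some $O$, the family $K_i=\operatorname{skew}(OX_i)$ has $\operatorname{sd}(K)\ge\omega_d(\eta)/2$. Transposing every member of a family replaces $\partial X$ by $-(\partial X)^T$, so $K$ is $\eta$-admissible.

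Put $B_i=(I-K_i/2)^{-1}$, whose singular values lie in $[\sqrt{4/5},1]$. The Cayley transforms $R_i=2B_i-I$ belong to $SO(d)$, and

$$R_j-R_i=B_i(K_j-K_i)B_j.$$

It follows that $\|\partial R\|\le\eta$ and $\operatorname{sd}(R)\ge\frac45\operatorname{sd}(K)\ge\frac25\omega_d(\eta)$.

Now let every measurement equal $I$. If the truth is $(I,\dots,I)$, then $\Delta Q=0$. If the truth is $R$, then $\Delta Q=\operatorname{Diag}(R)^T\partial R$ has norm at most $\eta$. By (2), these truths are at orbital distance at least $\frac25\sqrt{dn}\,\omega_d(\eta)$. Any estimate is at least half that far from one of them, which proves the lower bound.

For the upper bound, let $X$ be a family of $r\times d$ matrices. Let $\tilde\partial X$ be its residual, the block matrix with blocks $\kappa_{ij}(X_j-X_i\tilde R_{ij})$. Comparing blocks gives

$$\tilde\partial X=(\partial X')\operatorname{Diag}(\underline R)+\operatorname{Diag}(X)\,\Delta Q.$$

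In particular $\|\tilde\partial\underline R\|=\|\Delta Q\|$. Also, whenever $\|\Delta Q\|\le\eta$,

$$\max_i\|X_i\|\le1\ \text{ and }\ \|\tilde\partial X\|\le\eta\quad\Longrightarrow\quad X'\text{ is $2\eta$-admissible}. \tag{6}$$

By (2) and (6), a minimizer of $\|\tilde\partial R\|$ over $SO(d)^n$ has error at most $\sqrt2\,\omega_d(2\eta)\le2\sqrt2\,\omega_d(\eta)$. This completes the proof of (5).

## 3 A semidefinite program approximates the optimal error

Set $\gamma=6\sqrt{1+(\log n)/d}$. We show that

$$\omega_d(\eta)\le\rho(\eta)\le\gamma\,\omega_d(\eta). \tag{7}$$

The left side is (4). For the right side we use Gaussian rounding, as [8] does for ordinary Lipschitz constraints.

Let $H_1,\dots,H_m$ be real square matrices of size at most $2n$, with $\sum_kH_k^TH_k\preceq I$ and $\sum_kH_kH_k^T\preceq I$. Let $\Gamma_1,\dots,\Gamma_m$ be $d\times d$ matrices whose entries are all independent $N(0,1/d)$. We need the estimate

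$$\mathbb E\|S\|^2\le\gamma^2,\qquad S=\sum_kH_k\otimes\Gamma_k. \tag{8}$$

This is a real version of a bound of Haagerup and Thorbjørnsen [10], and we follow their moment comparison. Wick's formula gives

$$\mathbb E\operatorname{Tr}(S^TS)^p=\sum_\pi w_\pi\operatorname{Tr}H_\pi,\qquad H_\pi=\sum H_{k_1}^TH_{k_2}\cdots H_{k_{2p-1}}^TH_{k_{2p}}.$$

Here $\pi$ ranges over pairings of $2p$ positions, and the second sum is over indices that agree on each pair. The weights satisfy $w_\pi\ge0$ and $\sum_\pi w_\pi=\mathbb E\operatorname{Tr}(\Gamma_1^T\Gamma_1)^p$.

Read $H_\pi$ from right to left. At the first member of a pair, create a tensor factor $\mathbb R^m$ by $v\mapsto\sum_kH_kv\otimes e_k$. At the second member, remove that factor by $\sum_kv_k\otimes e_k\mapsto\sum_kH_kv_k$. Use $H_k^T$ in the transposed positions. All these maps are contractions, so $\|H_\pi\|\le1$ and

$$\mathbb E\|S\|^{2p}\le2nd\ \mathbb E\|\Gamma_1\|^{2p}.$$

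The standard bound $\Pr(\|\Gamma_1\|>2+t)\le e^{-dt^2/2}$ for $t\ge0$ [4] gives $(\mathbb E\|\Gamma_1\|^{2p})^{1/2p}\le2+\sqrt{2p/d}$. Taking $p=\lceil\log(2nd)\rceil$, we get

$$\mathbb E\|S\|^2\le e\,(8+4p/d)\le e\,(13+4(\log n)/d)\le\gamma^2,$$

which is (8).

Now let $y$ attain $\rho(\eta)$, and let $f_k\in\mathbb R^n$ be its coordinate functions. Each $\partial f_k$ is skew, and $\sum_k(\partial f_k)^T\partial f_k=(\partial y)^T\partial y$. Thus (8) applies to $H_k=\eta^{-1}\partial f_k\oplus\operatorname{Diag}(f_k)$. With $X_i=\sum_kf_k(i)\Gamma_k$, we have $S=\eta^{-1}\partial X\oplus\operatorname{Diag}(X)$, so $X/\|S\|$ is $\eta$-admissible. Therefore

$$\rho(\eta)^2=\mathbb E\operatorname{sd}(X)^2\le\omega_d(\eta)^2\,\mathbb E\|S\|^2\le\gamma^2\omega_d(\eta)^2,$$

and (7) follows.

The factor $\gamma$ in (7) cannot be reduced by more than $O(\sqrt{\log\log n})$ in general. The reason is concentration of measure, as in the corresponding gap for the spread constant [12].

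To see this, take $k\ge2$ and let $\mathcal X$ be the set of centers of the $N=k^k$ cubes of side $1/k$ that tile $[-\frac12,\frac12]^k$. The vertices of our graph are the ordered pairs of distinct points of $\mathcal X$, so $\log n\asymp k\log k$. Join $(x,z)$ to $(z,x)$ with weight $1/|x-z|$. For each $x$, join the vertices $(x,\cdot)$ in a path with weights $2kN$.

For $\eta\le1/\sqrt k$, the family $y_{(x,z)}=\eta x$ is $\eta$-admissible, since $\partial y$ is supported on a matching. Hence

$$\rho(\eta)\ge\eta\sqrt{k(1-k^{-2})/12}\ge\eta\sqrt k/4.$$

On the other hand, a scalar family $f$ with $\|\partial f\|\le\eta$ varies by at most $\eta/(2k)$ on each path. Taking one value from each path gives a $2\eta$-Lipschitz function on $\mathcal X$, which we extend to the cube with the same Lipschitz constant. By the Poincaré inequality, the extension has standard deviation at most $2\eta/\pi$. Moving each point to the center of its cell changes the value by at most $\eta/\sqrt k$. Adding these three terms gives $\operatorname{sd}(f)\le2\eta$.

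Applying this to each matrix entry yields $\omega_d(\eta)\le2\sqrt d\,\eta$. So on this graph $\rho(\eta)/\omega_d(\eta)\ge\max(1,\frac18\sqrt{k/d})$, as claimed.

## 4 A convex estimator

We construct two estimators $\hat R,\check R\in SO(d)^n$ from convex programs and Procrustes problems. Neither needs to know $\eta$. Whenever $\|\Delta Q\|\le\eta$, they satisfy

$$\operatorname{err}(\hat R)\le7\rho(\eta)\le35\gamma M_d(\eta), \tag{9}$$

$$\operatorname{err}(\check R)\le40M_d(\eta)\qquad\text{if}\quad M_d(\eta)\le\frac1{840\sqrt{d+\log n}}. \tag{10}$$

For $d\ge\log n$, (9) is optimal up to an absolute constant at every noise level. For $d<\log n$, (10) applies whenever $M_d(\eta)\le1/(1200\sqrt{\log n})$. In the remaining range we prove only (9).

First minimize $\|\tilde\partial Y\|^2$ over families $Y_i\in\mathbb R^{dn\times d}$ with $Y_i^TY_i=I$. The $(j,l)$ block of $(\tilde\partial Y)^T\tilde\partial Y$ is

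$$\sum_i\kappa_{ij}\kappa_{il}(Y_j-Y_i\tilde R_{ij})^T(Y_l-Y_i\tilde R_{il}),$$

which is linear in $Z=(Y_i^TY_j)_{i,j}$. We are therefore minimizing the largest eigenvalue of a linear function of $Z$, subject to $Z\succeq0$ and $Z_{ii}=I$. This is a semidefinite program with the feasible set of [14] and a different objective. The truth, padded with zero rows, is feasible, so (4) and (6) give $\operatorname{sd}(Y')\le2\rho(\eta)$.

Next choose an index $j$ and $\hat R\in SO(d)^n$ to minimize $\sum_i\|Y_i-Y_j\hat R_i\|_F^2$. This takes $n^2$ Procrustes problems. The candidate $\hat R_i=\underline R_j^T\underline R_i$ has value $\sum_i\|Y_i'-Y_j'\|_F^2$, whose average over $j$ is $2dn\operatorname{sd}(Y')^2$. Since $Y_j$ is an isometry, the triangle inequality gives

$$\operatorname{sd}(\hat R')\le(1+\sqrt2)\operatorname{sd}(Y').$$

By (2), $\operatorname{err}(\hat R)\le(4+2\sqrt2)\rho(\eta)$, with the alignment in $SO(d)$. Together with (5) and (7), this proves (9).

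To remove the factor $\gamma$, we solve a second convex program, now over $d\times d$ matrices:

$$\min_X\ \|\tilde\partial X\|\quad\text{s.t.}\quad\max_i\|X_i\|\le1,\qquad\frac1n\sum_i\|X_i-\hat R_i\|_F^2\le\frac1{16}.$$

Let $\check R_i$ be a point of $SO(d)$ nearest to $X_i$ in Frobenius norm.

Under the condition in (10), we have $7\sqrt d\,\rho(\eta)\le\frac14$. After a global rotation of $\underline R$, which changes neither $\Delta Q$ nor the error, the truth is therefore feasible. Thus (6) gives $\operatorname{sd}(X')\le2\omega_d(\eta)$. The triangle inequality shows that the mean $C$ of $X'$ has $\|C-I\|_F\le\frac12$. Its polar decomposition $C=UH$ then has $U\in SO(d)$ and $H\succeq I/2$.

The matrix $W=\check R_i'$ is a rotation nearest to $X_i'$, so $\langle X_i',U-W\rangle\le0$. Consequently

$$\tfrac14\|U-W\|_F^2\le\tfrac12\operatorname{Tr}\big(H(U-W)^T(U-W)\big)=\langle C,U-W\rangle\le\langle C-X_i',U-W\rangle.$$

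Hence $\|\check R_i'-U\|_F\le4\|X_i'-C\|_F$. Summing the squares gives $\operatorname{err}(\check R)\le8\omega_d(\eta)$, and (5) yields (10).

## 5 Least squares is not optimal

For each $m\ge2$ we give a graph with unit weights and $n=2m^2+2m$ vertices. For every $0<\eta\le1$ it has measurements with $\|\Delta Q\|=\eta$ such that

$$\operatorname{err}(R^*)\ge\frac\eta{20},\qquad\text{although}\qquad\rho(\eta)\le\frac{2\eta}{\sqrt n}. \tag{11}$$

Here $R^*$ is any global minimizer of the cost, over either $O(d)^n$ or $SO(d)^n$. At $\eta=1$, least squares has error bounded away from zero, while $\hat R$ has error at most $14/\sqrt n$ on the same data.

Take vertex sets $V_1,V_2,V_3,V_4$ of sizes $m^2,m,m,m^2$. Join $V_s$ completely to $V_{s+1}$ for $s=1,2,3$, and join $V_1$ to $V_4$ by a perfect matching.

Let $y$ be $\eta$-admissible, with means $u$ on $V_2$ and $v$ on $V_3$. For $i\in V_1\cup V_3$, the $i$th block of $(\partial y)\mathbb 1_{V_2}$ is $m(u-y_i)$. This and the symmetric statement give

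$$\sum_{i\in V_1\cup V_3}|y_i-u|^2\le\frac{\eta^2}m,\qquad\sum_{i\in V_2\cup V_4}|y_i-v|^2\le\frac{\eta^2}m.$$

Averaging over $V_3$ in the first sum shows that $|u-v|\le\eta/m$. Since $n\le3m^2$,

$$\operatorname{sd}(y)\le\eta\sqrt{\frac2{mn}}+\frac\eta{2m}\le\frac{2\eta}{\sqrt n}.$$

For the other half of (11), let $T_\theta\in SO(d)$ rotate $q=\lfloor d/2\rfloor$ fixed orthogonal planes by $\theta=2\arcsin(\eta/2)$. Let $\underline R_i=I$. Measure $T_\theta$ on each matching edge from $V_1$ to $V_4$, and $I$ elsewhere. Then $\|\Delta Q\|=\eta$.

Write $c=\cos(\theta/2)\ge\sqrt3/2$. The truth costs $8qm^2(1-c^2)$. The family equal to $I$ on $V_1\cup V_2$ and to $T_{\theta/2}$ on $V_3\cup V_4$ costs $8qm^2(1-c)$. Using $2q\ge2d/3$, we obtain

$$\operatorname{cost}(\underline R)-\operatorname{cost}(R^*)\ge2qm^2\eta^2\frac c{1+c}\ge\frac{dn\eta^2}{10}.$$

The estimate behind (1) now forces $R^*$ to be far from the truth. Align $R^*$ with $\underline R$. Since $\underline Q\succeq0$ and $\underline Q\,\underline R^T=0$,

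$$\operatorname{cost}(\underline R)-\operatorname{cost}(R^*)\le\operatorname{Tr}\big((\underline R-R^*)\,\Delta Q\,(\underline R+R^*)^T\big)\le2dn\,\eta\operatorname{err}(R^*).$$

The last two displays prove (11).

For fixed $d$ and unit weights, no loss of larger order is possible. On any such graph,

$$\|\tilde\partial R^*\|_F^2=2\operatorname{cost}(R^*)\le2\operatorname{cost}(\underline R)=\|\Delta Q\|_F^2\le dn\eta^2.$$

Applying (6) with $\sqrt{dn}\,\eta$ in place of $\eta$, and then (2) and (5), gives $\operatorname{err}(R^*)\le15\sqrt{dn}\,M_d(\eta)$.

## 6 Improvement to the bound for least squares

The only property of $R=R^*$ used in [1] is

$$\operatorname{cost}(R)\le\operatorname{cost}(\underline R). \tag{12}$$

To find what this implies on a given graph, define

$$\beta^2=\max\ \frac1n\sum_k(H_k\mathbb 1)^TL^\dagger H_k\mathbb 1,$$

where the maximum is over finite families of skew $n\times n$ matrices, supported on the edges, with $\sum_kH_k^TH_k\preceq I$. This is a semidefinite program in $\sum_k\operatorname{vec}(H_k)\operatorname{vec}(H_k)^T$.

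We prove that every $R\in O(d)^n$ satisfying (12) has

$$\operatorname{err}(R)\le\frac{2\sqrt2\,\beta}{\sqrt\lambda}\,\|\Delta Q\|. \tag{13}$$

Conversely, every graph has measurements with arbitrarily small $\|\Delta Q\|>0$, and some $R\in SO(d)^n$ satisfying (12), such that

$$\operatorname{err}(R)\ge\frac{\beta}{3\gamma\sqrt\lambda}\,\|\Delta Q\|. \tag{14}$$

The $R$ in (14) need not be a minimizer, so (14) limits what can be deduced from (12) alone.

Replacing $R_i$ by $R_i'$ and $\tilde R_{ij}$ by $\underline R_i\tilde R_{ij}\underline R_j^T$, we may assume $\underline R_i=I$. Write $\mathcal E(X)=\sum_{i<j}\kappa_{ij}\|X_i-X_j\|_F^2$ and $\eta=\|\Delta Q\|$. Put $K=\operatorname{Diag}(R)\Delta Q$. Let $K^{ab}\in\mathbb R^{n\times n}$ and $f^{ab}\in\mathbb R^n$ collect the $(a,b)$ entries of the blocks of $K$ and $R$. Then (12) reads

$$\mathcal E(R)\le\sum_{i,j}\langle K_{ij},R_i-R_j\rangle=\sum_{a,b}\langle f^{ab},H^{ab}\mathbb 1\rangle,\qquad H^{ab}=K^{ab}-(K^{ab})^T.$$

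The sums $\sum_a(K^{ab})^TK^{ab}$ and $\sum_bK^{ab}(K^{ab})^T$ are principal submatrices of $K^TK$ and $KK^T$. Hence $\sum_{a,b}(H^{ab})^TH^{ab}\preceq4d\eta^2I$. Each $H^{ab}$ is skew and supported on the edges, and $H^{ab}\mathbb 1\perp\mathbb 1$. The Cauchy–Schwarz inequality therefore gives

$$\mathcal E(R)\le2\eta\beta\sqrt{dn}\,\sqrt{\mathcal E(R)}.$$

Combining this with $\mathcal E(R)\ge\lambda dn\operatorname{sd}(R)^2$ and (2) proves (13).

For (14), let $(H_k)$ attain $\beta$, and set

$$\Xi=\sum_kH_k\otimes\operatorname{skew}(\Gamma_k),\qquad b_i=\sum_j\Xi_{ij},\qquad F^0=-L^\dagger b,$$

with $L^\dagger$ acting on each matrix entry. In the notation of (8), $\Xi=(S+S^T)/2$, so $\mathbb E\|\Xi\|^2\le\gamma^2$. Also $\mathbb E\,\mathcal E(F^0)=\frac{d-1}2n\beta^2\ge dn\beta^2/4$. Choosing a realization and rescaling, we get

$$\|\Xi\|=1,\qquad\mathcal E(F^0)\ge\frac{dn\beta^2}{4\gamma^2}.$$

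Take $\tilde R_{ij}=\exp(t\,\Xi_{ij}/\kappa_{ij})$ on the edges, so that $\|\Delta Q\|=t+O(t^2)$. If $R_i=\exp(tF_i)$ with $F_i$ skew, then

$$\operatorname{cost}(R)-\operatorname{cost}(\underline R)=t^2\Big(\mathcal E(F)+2\sum_i\langle F_i,b_i\rangle\Big)+O(t^3)=t^2\big(\mathcal E(F-F^0)-\mathcal E(F^0)\big)+O(t^3).$$

Let $\Phi_i=\phi_iJ$, where $L\phi=\lambda\phi$ and $J$ is skew, scaled so that $\mathcal E(\Phi)=\mathcal E(F^0)/2$. Both choices $F=F^0\pm\Phi$ give (12) for small $t$, and one of them has

$$\operatorname{sd}(F)\ge\operatorname{sd}(\Phi)\ge\frac{\beta}{2\sqrt2\,\gamma\sqrt\lambda}.$$

Since $\operatorname{err}(R)\ge t\operatorname{sd}(F)-O(t^2)$, this proves (14).

It remains to compare (13) with earlier bounds. The definition gives $\beta^2\le1/\lambda$, so (13) is at most $2\sqrt2\,\eta/\lambda$. This matches the constant that Corollary 3 of [11] gives for the semidefinite relaxation. It is below the constant 4 of (1) and of Theorem 1 of [5], and the constant 8 of Theorem 5 of [6], though those three results also allow translations.

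For unit weights we also have $\beta^2\le\frac12$, because $\langle f,H_k\mathbb 1\rangle=\sum_{i<j}(H_k)_{ij}(f_i-f_j)$ and $\sum_k\|H_k\|_F^2\le n$. So (13) is at most $2\eta/\sqrt\lambda$. This is what the Frobenius norm bounds of [9, 13] for angular synchronization give in terms of $\eta$.

Both earlier rates can be polynomially too large on the band graphs used in ptychography [9]. Join the points of $\mathbb Z_n$ at distance at most $D=2\ell$ with unit weights, where $\ell$ divides $n$ and $n\ge5\ell$. We claim that

$$M_d(\eta)\ \asymp\ \sup_{\|\Delta Q\|\le\eta}\operatorname{err}(R^*)\ \asymp\ \min\left(1,\frac{\eta n}{D^2}\right). \tag{15}$$

For the lower bound, take $X_i=t\cos(2\pi i/n)I$ with $t=\min(1,\eta n/(4\pi D^2))$. Bounding the absolute row and column sums of $\partial X$ shows that $X$ is $\eta$-admissible. It has $\operatorname{sd}(X)=t/\sqrt2$, so (5) applies.

For the upper bound, the eigenvalues of $L$ are $2\sum_{s=1}^D(1-\cos(2\pi ks/n))$, whence $\lambda\asymp D^3/n^2$. By (13), it suffices to show that $\beta\le18/\sqrt D$.

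Let $(H_k)$ attain $\beta$, put $f_k=L^\dagger H_k\mathbb 1$, and let $y_i=(f_k(i))_k$. Then

$$n\beta^2=\mathcal E(y)=\frac12\sum_k\sum_{i,j}(H_k)_{ij}\big(f_k(i)-f_k(j)\big).$$

Cut $\mathbb Z_n$ into intervals of length $\ell$. For an interval $B$, set $\mathcal E_B=\sum_{j\in B}\sum_i\kappa_{ij}|y_i-y_j|^2$, so that $\sum_B\mathcal E_B=2\mathcal E(y)$.

An ordered pair of intervals $(B_1,B_2)$ contributes to the sum over $i,j$ only if some interval $B$ is equal or adjacent to both. Let $u$ be the mean of $y$ on this $B$. Every vertex of $B_1\cup B_2$ is joined to all other vertices of $B$, so Jensen's inequality gives $\sum_{i\in B_s}|y_i-u|^2\le\mathcal E_B/\ell$ for $s=1,2$. Also $\sum_k|H_k\mathbb 1_{B_s}|^2\le\ell$. The contribution of the pair is therefore

$$\frac12\sum_k\Big(\big\langle(f_k-u_k)\mathbb 1_{B_1},H_k\mathbb 1_{B_2}\big\rangle+\big\langle(f_k-u_k)\mathbb 1_{B_2},H_k\mathbb 1_{B_1}\big\rangle\Big)\le\sqrt{\mathcal E_B}.$$

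Each $B$ serves at most nine pairs, so

$$n\beta^2\le9\sum_B\sqrt{\mathcal E_B}\le9\sqrt{2n\,\mathcal E(y)/\ell}=\frac{18\,n\beta}{\sqrt D},$$

which proves (15). When $D\asymp n^{2/3}$, the rates $\eta/\lambda$ and $\eta/\sqrt\lambda$ both become trivial at $\eta\asymp1$, whereas the error of $R^*$ tends to zero for all $\eta=o(n^{1/3})$. By (15), no estimator tolerates noise of larger order in the worst case.
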